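\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\Pp}[1]{\mathbb{P}\left(#1\right)}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the variance bounds\\ for hybrid stratified sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid stratified sampling distributes samples by a convex combination of
proportional and optimal allocation. Pettersson and Krumscheid bounded its
variance on Cartesian grids, both for differentiable and for piecewise
constant functions. Their proof estimates each of the two pure allocation
rules for each class of functions, and then compares the hybrid rule with
them. We replace these steps by a single inequality, based on the observation
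that the hybrid variance is monotone in the stratum standard deviations. The
argument is self-contained and treats both classes and all values of the
hybrid parameter at once. It also improves the constants, and the resulting
bound for discontinuous functions is attained.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the output of an expensive model jumps as its uncertain parameters vary,
the expected output usually has to be computed by sampling. Stratification
lowers the cost by cutting the parameter domain into cells and averaging
within each of them; see, e.g., \cite[Ch.~V]{AG}. The samples may be shared
among the cells in proportion to their volumes, which is safe, or optimally,
which requires knowledge of the local standard deviations. Mixtures of these
two rules are in use in survey sampling \cite{RM}.

In \cite{PK}, Pettersson and Krumscheid build an adaptive method for
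non-smooth problems on such a mixture, which they call \emph{hybrid}
allocation. Their theoretical results are stated as three lemmas. The main one
for the performance of the estimator, and the subject of this work, is
\cite[Lemma~3]{PK}. It quantifies the variance reduction on a Cartesian grid
for smooth and for discontinuous functions. The other two lemmas concern the
estimation of the variance from data.

The only proof of \cite[Lemma~3]{PK} known to us is the original one. It
bounds the local variances by a Taylor expansion and a moment computation in
the smooth case, and through a two-point distribution in the discontinuous
case. It then derives four global estimates, one for each pure rule and each
class of functions. Finally, an auxiliary comparison inequality transfers
these to the hybrid rule, at the price of a factor of up to two. The same kind
of comparison underlies the defensive mixtures of \cite{Hesterberg}.

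In this work, we write the hybrid variance in a form that visibly increases
with every local standard deviation. Upper bounds for the latter can then be
substituted directly, so that neither the four estimates nor the comparison
inequality is needed. The one local estimate that we use is classical: a
standard deviation is at most half the range, which is Popoviciu's inequality
\cite{Popoviciu}. In \cite{BBV} the authors use it, together with jumps at the
middle of the strata, to find the worst-case variance for monotone functions
under an allocation fixed in advance. Here the allocation itself depends on
the function. For smooth functions and equal allocation, the convergence rate
goes back to \cite{Haber}.

Section~\ref{sec:estimators} fixes the notation, recalls the bounds of
\cite{PK}, and proves them in a stronger form. Conclusions are drawn in
Section~\ref{sec:concl}. Appendix~\ref{sec:concentration}, which the main
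proof does not use, applies the same monotonicity to the concentration
inequalities of \cite[Lemma~1]{PK}. We do not revisit \cite[Lemma~2]{PK},
which is a direct application of the delta method.

\section{Hybrid Stratified Sampling Estimators}
\label{sec:estimators}

\subsection{Basic definitions}
\label{sec:def}

Let $\bY$ be uniformly distributed on $\mathfrak{U}=[0,1]^n$, and let
$Q=f(\bY)$ be square integrable. A stratification $\cS$ is a finite partition
of $\mathfrak{U}$ into sets $S$ of measure $p_S>0$. We write $Q_S$ for a
random variable with the law of $Q$ given $\bY\in S$, and $\sigma_S$ for its
standard deviation. The stratified estimator of $\E{Q}$ averages $N_S$ copies
of $Q_S$ for each $S$, all independent, and adds the averages with weights
$p_S$. Its variance is $\sum_S p_S^2\sigma_S^2/N_S$.

Given a budget of $N$ samples and a parameter $\alpha\in[0,1]$, the hybrid
rule is
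\begin{equation*}
  N_S = N p_S\Bigl(1-\alpha+\alpha\frac{\sigma_S}{m}\Bigr)\;,
  \qquad m:=\sum_{S\in\cS}p_S\sigma_S\;.
\end{equation*}
It is proportional for $\alpha=0$ and optimal for $\alpha=1$, and it gives the
variance
\begin{equation}\label{eq:V}
  V_\alpha=\frac1N\sum_{S\colon\sigma_S>0}
  \frac{p_S\sigma_S^2}{1-\alpha+\alpha\sigma_S/m}\;.
\end{equation}
As in \cite{PK}, sample sizes are treated as real numbers, and strata with
$\sigma_S=0$ contribute nothing. In particular, $V_\alpha=0$ if $m=0$.

\subsection{Known bounds for uniform Cartesian stratification}
\label{sec:known}

A uniform Cartesian stratification is a grid of cubes of side
$h=|\cS|^{-1/n}$. For such a grid and every $\alpha\in[0,1]$,
\cite[Lemma~3]{PK} makes the following two assertions, where $1/0=\infty$.
\begin{itemize}
\item[(i)] If $f\in C^1(\mathfrak{U})$ and
  $C=\sup_{\mathfrak{U}}\|\nabla f\|_2^2$, then
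  \begin{equation}\label{eq:old:smooth}
    V_\alpha\le\frac{nC}{3N}\,|\cS|^{-2/n}
    \min\Bigl\{\frac1\alpha,\frac1{1-\alpha}\Bigr\}
    \le\frac{2nC}{3N}\,|\cS|^{-2/n}\;.
  \end{equation}
\item[(ii)] Let $f$ be piecewise constant with a jump of size $\delta>0$
  across an interface $\Gamma$. That is, $f$ takes at most two values, a
  distance $\delta$ apart, on each stratum in the family $\cT$ of strata
  meeting $\Gamma$, and it is constant on each of the others. With
  $\gamma=|\cT|/|\cS|$,
  \begin{equation}\label{eq:old:jump}
    V_\alpha\le\frac{\delta^2}{4N}\,
    \gamma\min\Bigl\{\frac1{1-\alpha},\frac\gamma\alpha\Bigr\}\;.
  \end{equation}
  The right-hand side equals $\delta^2\gamma/(4N)$ for $\alpha=0$ and
  $\delta^2\gamma^2/(4N)$ for $\alpha=1$.
\end{itemize}

\subsection{Variance reduction for smooth and non-smooth functions}
\label{sec:main}

Only two features of $f$ matter in either case: how much it can vary within a
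stratum, and the total measure of the strata where it varies at all. We
therefore state the result in these terms.

\begin{lemma}\label{lem:main}
  Let $\cS$ be any stratification, and let $\cT\subset\cS$ have total measure
  $\gamma=\sum_{S\in\cT}p_S>0$. Suppose that each $Q_S$ lies almost surely in
  some interval of length $\omega$, and is almost surely constant if
  $S\notin\cT$. Then, for every $\alpha\in[0,1]$,
  \begin{equation}\label{eq:main}
    V_\alpha\le\frac{\omega^2}{4N}\,
    \frac{\gamma^2}{\alpha+(1-\alpha)\gamma}\;.
  \end{equation}
  In particular, assertions \textup{(i)} and \textup{(ii)} hold.
\end{lemma}

\begin{proof}
  We may assume $m>0$. Put $M=\omega/2$, and let $c_S$ be the midpoint of the
  interval containing $Q_S$. Then $\sigma_S^2\le\E{(Q_S-c_S)^2}\le M^2$. Since
  $\sigma_S=0$ outside $\cT$, we also have $m\le\gamma M$. Dividing the
  numerator and denominator of each term of \eqref{eq:V} by $\sigma_S$, and
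  inserting these two bounds, we find
  \begin{equation}\label{eq:key}
    NV_\alpha=\sum_{S\colon\sigma_S>0}
    \frac{p_S\sigma_S}{\dfrac{1-\alpha}{\sigma_S}+\dfrac{\alpha}{m}}
    \;\le\;\frac{\gamma M}{\dfrac{1-\alpha}{M}+\dfrac{\alpha}{\gamma M}}\;,
  \end{equation}
  which is \eqref{eq:main}.

  In (i), the strata are convex with diameter $h\sqrt n$, so the mean value
  theorem allows $\omega=h\sqrt{nC}$. With $\cT=\cS$ we get
  $V_\alpha\le nCh^2/(4N)$. This implies \eqref{eq:old:smooth}, as the minimum
  there lies between $1$ and $2$. In (ii), take $\omega=\delta$. Keeping only
  the larger of the terms $\alpha$ and $(1-\alpha)\gamma$ in \eqref{eq:main}
  gives \eqref{eq:old:jump}.
\end{proof}

The bound \eqref{eq:main} cannot be improved for any $\cS$, $\cT$ or $\alpha$.
Indeed, let $f$ equal $\omega$ on half of each stratum in $\cT$, by measure,
and $0$ elsewhere. Then $\sigma_S=M$ on $\cT$ and $m=\gamma M$, so that
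\eqref{eq:key} is an equality. On a Cartesian grid, the single planar jump
$f(\mathbf{y})=\delta\,\mathbf{1}_{\{y_1>h/2\}}$ already gives equality, with
$\omega=\delta$ and $\gamma=h$.

These examples also show what is lost by passing through the pure allocation
rules. The comparison inequality used in \cite[Eq.~(12)]{PK} is
$V_\alpha\le\min\{V_0/(1-\alpha),V_1/\alpha\}$. Even with the exact values of
$V_0$ and $V_1$, it yields the maximum of $\alpha$ and $(1-\alpha)\gamma$
where \eqref{eq:main} has their sum. It thus overestimates the worst case for
all $0<\alpha<1$, and by a factor of two at $\alpha=\gamma/(1+\gamma)$.

Finally, \eqref{eq:key} holds for any upper bound $M$ on the $\sigma_S$, so
sharper local estimates carry over without loss. In case (i), for example,
taking $c_S$ to be the value of $f$ at the center of $S$ gives
$\sigma_S^2\le nCh^2/12$. Hence $V_\alpha\le nC\,|\cS|^{-2/n}/(12N)$ for all
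$\alpha\in[0,1]$.

\section{Conclusions}
\label{sec:concl}

We have derived both variance bounds of \cite[Lemma~3]{PK} from the single
inequality \eqref{eq:key}. Although the hybrid rule moves samples between the
strata when the local standard deviations change, its variance is largest when
all of them are largest. Consequently, the pure allocation rules need no
separate analysis, and the smooth and discontinuous cases differ only in the
values of $\omega$ and $\gamma$. The inequality makes no assumption on the
shapes or sizes of the strata, so it applies equally to any fixed
stratification into hyperrectangles or simplices. Like the original result, it
refers to an allocation computed from the exact standard deviations.

\appendix
\section{Concentration of the estimated variance}
\label{sec:concentration}

For a vector $\boldsymbol{s}=(s_S)_{S\in\cS}$ with nonnegative entries, set
\begin{equation*}
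  C_\alpha(\boldsymbol{s}):=\sum_{S\colon s_S>0}
  \frac{p_Ss_S}{(1-\alpha)/s_S+\alpha/\sum_{T\in\cS}p_Ts_T}\;,
\end{equation*}
so that $V_\alpha=C_\alpha(\boldsymbol{\sigma})/N$. As in \eqref{eq:key}, this
function is nondecreasing in each entry. Let $\hat\sigma_S^2$ be the unbiased
empirical variances, computed from a fixed number of at least two samples in
each stratum, independently across the strata. Define
$\hat V_\alpha:=C_\alpha(\hat{\boldsymbol{\sigma}})/N$ and
$B_\alpha:=N\,\mathbb{E}(\hat V_\alpha-V_\alpha)$. The proof below is the
textbook derivation of Hoeffding's inequality \cite{Hoeffding}; see
\cite[Ch.~2]{BLM}. The only addition is the monotonicity of $C_\alpha$, which
lets it cover every $\alpha$.

\begin{lemma}\label{lem:conc}
  Suppose that $\hat\sigma_S\le M_S$ almost surely, where the finite constants
  $\boldsymbol{M}=(M_S)_{S\in\cS}$ are not all zero. Then, for every
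  $\alpha\in[0,1]$,
  \begin{align*}
    \Pp{|\hat V_0-V_0|\ge\vartheta}
    &\le2\exp\Bigl(-\frac{2\vartheta^2N^2}{\sum_Sp_S^2M_S^4}\Bigr)\;,
    &&\vartheta>0\;,\\
    \Pp{|\hat V_\alpha-V_\alpha|\ge\vartheta}
    &\le2\exp\Bigl(-\frac{2(\vartheta N-|B_\alpha|)^2}
    {C_\alpha(\boldsymbol{M})^2}\Bigr)\;,
    &&\vartheta>|B_\alpha|/N\;.
  \end{align*}
\end{lemma}

\begin{proof}
  Let $X$ be a finite sum of independent variables $X_i\in[0,K_i]$ with
  $D:=\sum_iK_i^2>0$. The function
  $\psi_i(t)=\log\E{e^{t(X_i-\E{X_i})}}$ satisfies $\psi_i(0)=\psi_i'(0)=0$.
  Moreover, $\psi_i''(t)$ is the variance of $X_i$ under the probability
  measure with density proportional to $e^{tX_i}$, and is at most $K_i^2/4$ by
  the midpoint argument of Lemma~\ref{lem:main}. Hence
  $\E{e^{t(X-\E{X})}}\le e^{t^2D/8}$ for all real $t$. Markov's inequality
  with $t=\pm4r/D$ gives
  \begin{equation*}
    \Pp{|X-\E{X}|\ge r}\le2e^{-2r^2/D}\;,\qquad r>0\;.
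  \end{equation*}
  For the first claim, use the summands $p_S\hat\sigma_S^2\in[0,p_SM_S^2]$,
  whose sum $N\hat V_0$ has mean $NV_0$, and take $r=\vartheta N$. For the
  second, use the single summand
  $N\hat V_\alpha\in[0,C_\alpha(\boldsymbol{M})]$, which has mean
  $NV_\alpha+B_\alpha$, and take $r=\vartheta N-|B_\alpha|$.
\end{proof}

For $\alpha=1$ we have $C_1(\boldsymbol{M})=(\sum_Sp_SM_S)^2$. With
$b_S=\E{\hat\sigma_S}-\sigma_S$, independence and the unbiasedness of
$\hat\sigma_S^2$ give
$B_1=\sum_{S\ne T}p_Sp_T(b_Sb_T+b_S\sigma_T+b_T\sigma_S)$. The two
inequalities are then exactly those of \cite[Lemma~1]{PK}.

\end{document}
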